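# Frozen Attention: Implementation-Invariant Explanations for Softmax Transformers and Evidence-Context MIL

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidence-context multiple instance learning (EC-MIL) explains a prediction by Weighted Evidence (WE), the product of an instance's local evidence and its context-dependent attention weight. Transformer attribution methods make a similar split when they hold attention fixed. Both read internal quantities, so they might describe only one implementation of the predicted function. We study networks of any depth, width and weights built from arithmetic, square roots, exponentials, the Gaussian distribution function and thresholds. This class includes softmax transformers with LayerNorm and ReLU or GELU activations. We prove that two such networks that agree on an open set still agree near almost every reference input in it when all exponentials and thresholds are frozen at their reference values. For the transformers just named, the frozen networks agree at every input. Detaching attention in these transformers is therefore implementation invariant, whereas we show that detaching the LayerNorm denominator is not. Predictions also determine WE for every context backbone in the class, provided that the evidence is continuous, uses no exponentials and has nonzero gradient almost everywhere. When the model and target are bounded networks of this kind with $S$ nodes, and the bag density is bounded above and below, WE error is at most a constant times excess cross-entropy risk raised to the power $\exp(-O(S^2\log S))$. A construction shows that the exponent must be exponentially small in $S$ in the worst case.

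## 1 Introduction

Multiple instance learning (MIL) predicts a label for a bag of instances, such as the patches of a tissue slide or the mutations of a tumor. Users often want to know which instances account for the label, although training supplies no instance annotations. An explanation can count as a finding about the data only if another equally accurate model would not contradict it.

EC-MIL (Anonymous, 2026) builds the explanation into the model. An Evidence Stream scores each instance alone, a Context Stream computes softmax weights from the whole bag, and their products sum to the logit. Its authors bound the error of these products by excess bag-level risk. Their proof assumes that replacing a companion changes an instance's error only slightly relative to its mean error. This condition concerns the unknown error of the trained model, and it rules out contextual compensation by hypothesis. It leaves open whether a deep Context Stream can shift credit between instances while preserving every prediction.

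The same question arises for ordinary transformers. Relevance propagation and circuit analysis often treat attention patterns as constants and follow only the values (Ali et al., 2022; Elhage et al., 2021). An explanation is *implementation invariant* if networks computing the same function receive the same explanation (Sundararajan et al., 2017). Freezing part of a computation ordinarily destroys this property.

We show that softmax attention is an exception. Its weights are ratios of exponentials, and standard networks contain no logarithm with which to undo them. As a result, the exponentials inside a network cannot satisfy an algebraic relation that constrains its input. Every identity between two networks therefore survives when the exponentials are taken from one input and the remaining computation from another. Our main contributions are as follows:

- We prove that freezing all exponentials and thresholds is implementation invariant at almost every reference input, for the networks of Section 3.2 (Theorem 1). The two networks may have different architectures, and their weights need not be generic.
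- We show that predictions determine WE under deep context. This holds at a single bag size for continuous, exponential-free evidence, almost everywhere that its gradient is nonzero. It also holds for arbitrary evidence, on bags where that evidence is not constant, if all bag sizes are available and context depends continuously on instance proportions (Theorem 2).
- We prove stability for bounded networks (Theorem 3). Under coverage and nondegeneracy conditions, we then bound WE error by a power of excess risk, with no independence or sensitivity assumption (Theorem 4). Counterexamples show that the exponent can decay exponentially with depth, and that logarithms, contextual evidence and frozen normalization each destroy invariance (Section 5).

## 2 Related Work

### 2.1 Intrinsically Interpretable MIL

Attention pooling (Ilse et al., 2018), Additive MIL (Javed et al., 2022) and conjunctive pooling (Early et al., 2024) expose instance scores during prediction. EC-MIL keeps the evidence local and confines interaction to the weights. Attention alone is known to be ambiguous: on a given input, different weights can produce the same output (Jain & Wallace, 2019; Brunner et al., 2020). We ask whether one network can produce such alternative weights across a whole set of inputs.

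### 2.2 Attribution with Frozen Attention

Sundararajan et al. (2017) showed that layer-wise relevance propagation (LRP) can violate implementation invariance. In ReLU networks, its basic rule reduces to Gradient × Input (Ancona et al., 2018). For transformers, Ali et al. (2022) introduced the AH-rule, which detaches attention weights, and the LN-rule, which detaches the LayerNorm denominator. Neither yields the true gradient. Hense et al. (2024) adapted LRP to MIL.

The closest work is by You et al. (2025). They noted that implementation invariance was unresolved for both the method of Ali et al. and AttnLRP (Achtibat et al., 2024), and they disproved it for the bilinear rule of AttnLRP. We answer the question for the two rules of Ali et al. in their stop-gradient form. The AH-rule is invariant among ReLU and GELU transformers, and the LN-rule fails already for networks of affine maps and LayerNorms.

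### 2.3 Identifiability and Transcendence

Parameter identifiability has been studied for deep linear attention (Henry et al., 2024), deep normalized attention (Konda, 2026a) and LLaMA-style decoders (Konda, 2026b). These results concern weights within a specified family of architectures. We compare arbitrary networks in a class where weights and individual attention maps are not identifiable.

Our method comes from Ax (1971), whose theorem has been applied to attention by Marcotte & Bruna (2026) and, in an elementary case, by Konda (2026b). The exponential part of our Lemma A1 is classical (Ax, 1971; Risch, 1979), as is the principle that identities between exponential polynomials are formal (van den Dries, 1984). The Gaussian part is related to structure theorems in symbolic integration (Rothstein & Caviness, 1979; Cherry, 1985), and we prove the version we need. Our contribution is the invariance theorem, its quantitative form and their consequences for attribution.

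## 3 Networks with Frozen Context

### 3.1 Problem Formulation

An *EC model* maps a bag $B=(x_1,\dots,x_n)\in\mathcal X^n$ to

$$z(B)=\sum_{i=1}^n \mathrm{WE}_i(B),\qquad \mathrm{WE}_i(B)=\alpha_i(B)E(x_i),\qquad \alpha_i(B)=\frac{e^{C_i(B)}}{\sum_j e^{C_j(B)}}. \tag{1}$$

Here $E$ is the evidence and the $C_i$ are the context scores. The scalar $z$ is a class logit or a difference of two logits. Class probabilities determine these differences, so the identification results apply to each pair of classes. A star marks a second model, which will be the target in the statistical results.

### 3.2 Networks

A *network* is a finite sequence of scalar nodes, one of which is the output $f$. Each node has one of the following forms, where $u$ and $v$ are earlier nodes:

- an input coordinate or a real constant, called a weight;
- an arithmetic node $u+v$, $uv$, $1/u$ or $u^{-1/2}$;
- a *gate* $e^u$, $\Phi(u)$ or $H(u)=\mathbf 1[u>0]$, where $\Phi$ is the standard Gaussian distribution function.

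The network is defined wherever its reciprocals have nonzero arguments and its inverse square roots have positive arguments.

This class contains $\mathrm{ReLU}(u)=uH(u)$, $\mathrm{GELU}(u)=u\Phi(u)$, sigmoid, tanh, SiLU, softmax and LayerNorm. It allows residual connections, convolutions, positional encodings, class tokens and top-$k$ routing. It has no logarithm node.

An input is *regular* if the network is defined near it and every threshold node is constant near it. If a network is defined on an open set, its regular inputs form an open subset of full measure. Indeed, suppose that the earlier nodes are analytic on such a subset. On each component, the argument of the next threshold either vanishes identically or has a closed null zero set, which we remove.

### 3.3 The Frozen Run

Run a network on a reference input $y$ and record the values of its exponential and threshold nodes. Then run it on $x$, overwriting those nodes with the recorded values. We call the output the *frozen run* $F(x;y)$ and define the *frozen gradient* by

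$$\widetilde\nabla f(y)=\nabla_x F(x;y)\big|_{x=y}. \tag{2}$$

The $\Phi$ gates are recomputed by default. Theorems 1 and 3 also hold if all $\Phi$ gates are frozen in both networks.

Consider a softmax transformer with ReLU or GELU activations and a positive LayerNorm stabilizer. Its frozen run evaluates $x$ with the attention patterns and ReLU masks of $y$, and is defined for every $x$. The frozen gradient multiplied by the input is the LRP (AH) explanation of Ali et al. (2022). If a network also contains sigmoid, tanh or SiLU units, their exponentials are frozen too.

## 4 Theoretical Analysis of Frozen Context

We first show that exact predictions determine the frozen run and WE. We then ask how much of this conclusion survives when predictions agree only approximately. Appendix A contains the proofs.

### 4.1 Establishing Implementation Invariance

Equivalent networks need not have matching attention maps. For example, write $\sigma$ for the sigmoid. The weight $\sigma(a)\sigma(b)$ can come from two successive two-key heads or from one four-key head with scores $(0,a,b,a+b)$. The combined effect of freezing the maps is nevertheless determined.

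**Theorem 1 (invariance of the frozen run).** *Let two networks compute the same function on an open set $\Omega\subset\mathbb R^D$, and let $y\in\Omega$ be regular for both. Then*

$$F(x;y)=F^*(x;y) \tag{3}$$

*for every $x$ in the connected component containing $y$ of the set where both frozen runs are defined. In particular, $\widetilde\nabla f=\widetilde\nabla f^*$ almost everywhere on $\Omega$.*

For the transformers of Section 3.3, Eq. (3) holds for all $x\in\mathbb R^D$. For GELU transformers, every $y\in\Omega$ is regular. Thus the diagonal $F(y;y)=f(y)$ determines the result of transplanting the attention patterns of $y$ into any other input.

The proof classifies the ways in which a gate can be algebraic over earlier nodes. Each such dependence persists under freezing, so restriction to the diagonal $x=y$ loses no algebraic information.

### 4.2 Identifying Weighted Evidence

Theorem 1 can be applied with either the instance embeddings or the instance counts as network inputs. These choices lead to two alternative assumptions.

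**Assumption 1 (exponential-free evidence).** The instances lie in $\mathcal X\subset\mathbb R^d$. In both models, the evidence is continuous and is computed by a network on $\mathcal X$ without exponential nodes. The context scores are computed by arbitrary networks on $\mathcal X^n$.

This covers Evidence Streams that are ReLU or GELU MLPs, with or without LayerNorm. At regular bags, it gives

$$\widetilde\nabla_{x_i} z(B)=\alpha_i(B)\nabla E(x_i). \tag{4}$$

**Assumption 2 (context depends on proportions).** The set $\mathcal X$ and the evidence functions are arbitrary. For any distinct instances $x_1,\dots,x_m$, each model has continuous networks $C_1,\dots,C_m$ on $(0,\infty)^m$ satisfying $C_a(cp)=C_a(p)$ for $c>0$. In a bag consisting of $p_b\ge1$ copies of each $x_b$, every copy of $x_a$ has score $C_a(p)$.

Transformers without positional information or class tokens satisfy this assumption for any instance encoder. Their attention outputs have the form $\sum_b p_be^{s_{ab}}v_b/\sum_b p_be^{s_{ab}}$. The assumption therefore accommodates discrete instances such as mutations.

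**Theorem 2 (identification of WE).**

*(a) Under Assumption 1, let $\mathcal X$ be open and fix $n$. If $z=z^*$ almost everywhere on $\mathcal X^n$, then $E=E^*$. Moreover, $\alpha_i=\alpha_i^*$ and $\mathrm{WE}_i=\mathrm{WE}^*_i$ at almost every bag with $\nabla E(x_i)\ne0$.*

*(b) Under Assumption 2, if $z=z^*$ on all nonempty finite bags, then $E=E^*$. Moreover, $\alpha=\alpha^*$ and $\mathrm{WE}=\mathrm{WE}^*$ on every bag whose evidence values are not all equal.*

Some variation in evidence is necessary, since constant evidence produces the same prediction under any weights.

### 4.3 Constraining Explanations through Prediction Error

**Assumption 3 (bounded networks).** Each of the two networks has a fixed architecture and a set of allowed weights. Together they have $S$ nodes. For all allowed weights, every node is defined and bounded in absolute value by a constant $M$ on a compact input cube $Q$.

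The transformers of Section 3.3 satisfy this assumption when their weights are bounded.

**Theorem 3 (stability).** *There is an absolute constant $c$ such that, under Assumption 3,*

$$\|\widetilde\nabla f-\widetilde\nabla f^*\|_{L^2(Q)}\le\Lambda\,\|f-f^*\|_{L^2(Q)}^{\gamma},\qquad \gamma=\exp(-cS^2\log S). \tag{5}$$

*The constant $\Lambda$ depends only on the architectures, $M$ and $Q$.*

We now pass to bag labels. Let $\mathcal R_{\rm CE}(\theta)$ be the population binary cross-entropy of an EC model with weights $\theta$, and let $\mathcal R^*_{\rm CE}$ be the Bayes risk.

**Assumption 4 (coverage and varying evidence).** The set $\mathcal X$ is a compact cube. Bags have a density on $Q=\mathcal X^n$ that is bounded above and bounded away from zero. Labels satisfy $\mathbb P(Y=1\mid B)=\sigma(z^*(B))$ for a fixed EC model with $\nabla E^*\ne0$ almost everywhere.

Instances may be dependent, and the target may have a different architecture from the learner.

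**Theorem 4 (risk controls WE).** *There is an absolute constant $c'$ such that, under Assumptions 1, 3 and 4, every allowed $\theta$ satisfies*

$$\mathbb E\sum_{i=1}^n(\mathrm{WE}_i-\mathrm{WE}^*_i)^2\le\Lambda\big(\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\big)^{\gamma'},\qquad\gamma'=\exp(-c'S^2\log S). \tag{6}$$

*The constant $\Lambda$ depends on the architectures, $M$, $Q$, the target and the density bounds, but not on $\theta$.*

**Implications for EC-MIL.** Under these assumptions, any training procedure that approaches the Bayes risk recovers WE. The architecture itself prevents exact contextual compensation. Furthermore, by Theorem 1, Eq. (4) holds almost everywhere for *any* network that computes the same function as an EC model satisfying Assumption 1. Since $E(x)=z(x,\dots,x)$, WE can be read from that network where $\nabla E(x_i)\ne0$, even if it has no separate streams.

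## 5 Counterexamples

### 5.1 Logarithms and Contextual Evidence

Let $n\ge3$, $\mathcal X=[0,1]$ and $E(x)=x$. Let the target use uniform attention, so that $z^*=\bar x$ is the bag mean. Define

$$r_i=x_i-\bar x,\qquad m_k=\frac1n\sum_i r_i^k,\qquad h_i=m_2r_i^2-m_3r_i-m_2^2. \tag{7}$$

Direct calculation gives $\sum_i h_i=\sum_i h_ix_i=0$. We have $|h_i|\le1$, because $|r_i|\le1$ and $|m_3|\le m_2\le1/4$. If the bag contains three distinct values, the quadratic in Eq. (7) cannot vanish at all of them, so $h\ne0$.

For $0<t\le1/4$, put $w_i=1+th_i$. The attention weights $w_i/n$ give exactly the target's predictions but a different WE on almost every bag.

One logarithm layer, $C_i=\log w_i$, would realize these weights. So would replacing softmax with direct normalization or sparsemax. Theorem 2 fails in each case. It also fails if evidence may depend on the bag, since assigning evidence $z^*(B)$ to every instance permits arbitrary attention.

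### 5.2 The Cost of Depth

A network can approximate the missing logarithm by Newton's iteration (Brent, 1976). This limits every stability bound.

**Proposition 5.** *Take the target of Section 5.1 with uniformly distributed bags. For each $L\ge1$, there is a family of EC models with $O(nL)$ nodes, indexed by $t\in[0,1/4]$ and satisfying Assumptions 1, 3 and 4, such that*

$$\mathcal R_{\rm CE}(t)-\mathcal R^*_{\rm CE}\le\beta^2,\qquad\Big(\mathbb E\sum_i(\mathrm{WE}_i-\mathrm{WE}_i^*)^2\Big)^{1/2}\ge c_nt-2\beta,\qquad\beta=(2t)^{2^L}, \tag{8}$$

*where $c_n>0$ depends only on $n$.*

*Proof.* Set $C_i^{(0)}=0$ and $C_i^{(k+1)}=C_i^{(k)}-1+w_ie^{-C_i^{(k)}}$, and use $C_i^{(L)}$ as the score. The error $e_k=C_i^{(k)}-\log w_i$ satisfies $|e_0|\le2t$ and

$$|e_{k+1}|=|e_k-1+\exp(-e_k)|\le e_k^2.$$

Hence $|e_L|\le\beta$, and $e_L\ge0$ because $L\ge1$. It follows that $\alpha_i/(w_i/n)\in[e^{-\beta},e^\beta]$, so $\sum_i|\alpha_i-w_i/n|\le2\beta$.

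Therefore $|z-z^*|\le2\beta$. The logistic loss has second derivative at most $1/4$, which gives the risk bound. The WE error vector is within $2\beta$ of $(th_ix_i/n)_i$. This gives the second bound with $c_n^2=n^{-2}\,\mathbb E\sum_ih_i^2x_i^2>0$. ∎

Letting $t\to0$ shows that Eq. (6) fails for this family with any exponent above $2^{-L}$. In particular, the linear risk bound of Anonymous (2026) does not extend to all such networks. Taking $n=3$, the best exponent valid for all architectures with $S$ nodes lies between $\exp(-O(S^2\log S))$ and $\exp(-\Omega(S))$.

For $t=1/4$ and large $L$, the WE error is at least $c_n/8$ in root mean square. The Kullback–Leibler divergence per labeled bag equals the excess risk. By Pinsker's inequality, distinguishing the two models with constant advantage requires $\Omega(2^{2^{L+1}})$ bags.

### 5.3 Freezing Normalization

Freezing only some exponentials is not invariant, as $e^x-e^x$ shows. Freezing normalization denominators fails for a different reason: they are algebraic in the input.

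**Proposition 6.** *For any stabilizer $\epsilon\ge0$, there is a network of affine maps and LayerNorms that computes the zero function on $\mathbb R$ but has a nowhere-zero derivative under the LN-rule.*

*Proof.* We first implement $N(v)=(1,v)/\sqrt{1+\|v\|^2}$ for $v\in\mathbb R^{k-1}$. Choose $\kappa>\sqrt{k\epsilon}$ and $b=(1-k\epsilon/\kappa^2)^{1/2}$. The vector $\kappa(b,v,-b,-v)$ has mean zero and LayerNorm denominator $\kappa\sqrt{(1+\|v\|^2)/k}$. A linear map applied after LayerNorm therefore gives $N(v)$.

For a unit vector $u$ and $a\in\{0,1\}$, define

$$T_a(u)=N(x+a,u)=s_a\cdot(1,x+a,u),\qquad s_a=\big(2+(x+a)^2\big)^{-1/2}.$$

The result is again a unit vector. Starting from the scalar $1$, the last coordinates of $T_0T_0(1)$ and $T_1T_1(1)$ are $s_0^2$ and $s_1^2$. The last two coordinates of $T_1T_1T_0T_0(1)$ are $s_0^2s_1^2\,(x,1)$. A linear readout thus computes

$$s_0^2-s_1^2-(2x+1)s_0^2s_1^2,$$

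which is zero because $s_1^{-2}-s_0^{-2}=2x+1$. The LN-rule holds every factor $s_a$ fixed and returns the derivative $-2s_0^2s_1^2\ne0$. ∎

Adding a multiple of this branch to any network changes its LN-rule derivative at a chosen input by any amount, without changing a prediction.

## 6 Conclusion and Limitations

For the networks studied here, the input-output function determines what happens when exponential context is held fixed. This makes detached attention an implementation-invariant explanation for ReLU and GELU transformers. It also shows that the local evidence and softmax weights of EC-MIL identify instance contributions under Assumption 1 or 2, wherever the evidence varies.

Theorem 1 requires agreement on an open set, which agreement on a finite token vocabulary does not provide. Networks with softplus or logarithms are not covered. Theorem 4 requires the target to be an EC model, so it does not subsume the bound of Anonymous (2026) for general latent contributions. Its exponent depends on the bag size through $S$ and is too small to certify large networks. Proposition 5 shows that an exponential loss is unavoidable without further restrictions. Finally, invariance does not imply faithfulness to deletion or biological correctness.

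## A Theoretical Analysis of Frozen Context

### A.1 Notation and Cited Results

A *germ network* has one input $t$ as its first node, complex weights and no thresholds. Its nodes are holomorphic germs at $t=0$. Arguments of reciprocals and inverse square roots are nonzero at $0$, and either branch of a root is allowed.

Before each gate $\Phi(v)$, we insert a *companion* exponential node $e^{-v^2/2}$. Companions feed no other node, so they change neither the output nor the frozen run. With them, the field generated by the nodes is closed under $\partial=d/dt$.

We use four published results.

**(R1) Logarithmic differentials** (Ax, 1971; Rosenlicht, 1976). Let $\mathbb L\supset\mathbb C$ be a field. If $\sum_i c_i\,dg_i/g_i=dw$ in the Kähler differentials $\Omega_{\mathbb L/\mathbb C}$, with $c_i\in\mathbb C$, $g_i\in\mathbb L^\times$ and $w\in\mathbb L$, then both sides vanish. The usual statement takes the $c_i$ linearly independent over $\mathbb Q$. This version follows by choosing a $\mathbb Z$-basis of the group that they generate.

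**(R2) Multiplicity bound** (Gabrielov, 1999). Consider a polynomial and a polynomial vector field on $\mathbb C^N$, both of degree at most $q$, where $q\ge N$. Suppose that the polynomial does not vanish identically on the trajectory through a nonsingular point. Then its order of vanishing along the trajectory at that point is at most $2^{2N-1}\sum_{i=1}^N[q+(i-1)(q-1)]^{2N}$.

**(R3) Effective Nullstellensatz** (Kollár, 1988). Suppose that a polynomial $P$ vanishes on the common complex zeros of polynomials of degree at most $q$ in $N$ variables, where $q\ge3$. Then $P^K$ lies in the ideal that they generate, for some $1\le K\le q^N$.

**(R4) Uniform finiteness** (van den Dries & Miller, 1996). Consider a subset of $\mathbb R^k\times\mathbb R$ that is first-order definable from polynomials and restrictions of real entire functions to compact intervals. Its fibers in $\mathbb R$ are unions of a uniformly bounded number of intervals and points.

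We also use the standard fact that $dh$ is an $\mathbb L$-linear combination of $dh_1,\dots,dh_k$ exactly when $h$ is algebraic over $\mathbb C(h_1,\dots,h_k)$.

### A.2 Algebraic Relations among Gates

Call a gate *new* if it is transcendental over the field generated over $\mathbb C$ by all earlier nodes.

**Lemma A1.** *Let $g$ be a gate of a germ network that is not new.*

*(a) If $g=e^u$, then $g$ is algebraic over the field generated over $\mathbb C$ by the earlier exponential gates alone.*

*(b) If $g=\Phi(v)$, then $v$ is constant, or $v=\pm w$ for an earlier gate $\Phi(w)$.*

*Proof.* Let $\mathbb L$ be the field generated over $\mathbb C$ by all nodes, and work in the exterior algebra of $\Omega_{\mathbb L/\mathbb C}$. Let $\iota$ be contraction with $\partial$, and let $\mathcal L=\iota d+d\iota$. Then $\mathcal L(a\eta)=(\partial a)\eta+a\mathcal L\eta$ for $a\in\mathbb L$.

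**Forms attached to gates.** Attach $\omega=dg/g-du$ to a gate $g=e^u$. For a gate $g=\Phi(v)$, write $\varphi=\Phi'(v)$ and attach

$$\zeta=dg-\varphi\,dv-g\lambda,\qquad\text{where }\lambda=\frac{d\varphi}{\varphi}+v\,dv. \tag{A1}$$

Here $\lambda$ is the form attached to the companion. Direct calculation gives

$$\iota\omega=\iota\lambda=\iota\zeta=0,\qquad d\omega=0,\qquad d\zeta=\lambda\wedge\zeta. \tag{A2}$$

Hence $\mathcal L$ annihilates every attached form.

For any initial segment of nodes, $t$ and the new gates in that segment form a transcendence basis of its field. The form attached to $g$ is a nonzero multiple of $dg$ plus a combination of differentials of earlier nodes. By triangularity, $dt$ and the forms of those new gates are a basis for the span of the differentials of the segment.

The form $\eta$ of a gate that is not new is therefore a combination of $dt$ and the forms of earlier new gates. Applying $\iota$ shows that the coefficient of $dt$ is zero. Applying $\mathcal L$ shows that all other coefficients have zero derivative. Thus

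$$\eta=\sum_i a_i\omega_i+\sum_j b_j\zeta_j,\qquad a_i,b_j\in\mathbb C, \tag{A3}$$

where $i$ ranges over earlier new exponential gates and $j$ over earlier new Gaussian gates.

By (R1), $\lambda\ne0$ whenever $v$ is nonconstant. In particular, every $\lambda_j$ is nonzero.

**Exponential gates.** We show by induction along the network that the form of each exponential gate is a complex linear combination of the forms of new exponential gates up to and including it. This is immediate for a new gate. For any other exponential gate, applying $d$ to Eq. (A3) gives

$$\sum_j b_j\,\lambda_j\wedge\zeta_j=0.$$

By induction, each $\lambda_j$ is a nonzero combination of the $\omega_i$. The forms $\omega_i\wedge\zeta_j$ are independent, so every $b_j$ is zero. This completes the induction.

Equation (A3) now reads

$$\frac{dg}{g}-\sum_i a_i\frac{dg_i}{g_i}=d\Big(u-\sum_i a_iu_i\Big).$$

By (R1), the left side vanishes. Hence $dg$ lies in the span of the $dg_i$, which proves (a).

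**Gaussian gates.** Suppose that $g=\Phi(v)$ is not new and $v$ is nonconstant. Applying $d$ to Eq. (A3) gives

$$\lambda\wedge\sum_i a_i\omega_i+\sum_j b_j(\lambda-\lambda_j)\wedge\zeta_j=0.$$

The forms $\lambda$ and $\lambda_j$ lie in the complex span of the $\omega_i$, and $\lambda\ne0$. Independence therefore gives $\sum_i a_i\omega_i=a\lambda$ for some $a\in\mathbb C$, and $\lambda_j=\lambda$ whenever $b_j\ne0$.

Keep only the indices with $b_j\ne0$. By (R1), there are constants $s_j$ and $c_j$ such that $v_j^2=v^2+s_j$ and $\varphi_j=c_j\varphi$. Set

$$h=\frac{g+a-\sum_j b_jg_j}{\varphi},\qquad q=v-\sum_j b_jc_jv_j.$$

Equation (A3) becomes $d(h\varphi)-\varphi\,dq-h\varphi\lambda=0$, or equivalently $dh-hv\,dv=dq$. Each $v_j$ is algebraic over $\mathbb C(v)$, so $dh$ is a multiple of $dv$ and $h$ is algebraic over $\mathbb C(v)$ too.

Regard $v$, $h$ and the $v_j$ as meromorphic functions on a compact connected Riemann surface. With primes denoting $d/dv$,

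$$h'-vh=q'=1-\sum_j b_jc_j\frac{v}{v_j}. \tag{A4}$$

Above a finite value $v_0$, the function $q$ is finite. The Puiseux expansion of $q'$ in $v-v_0$ therefore has only exponents greater than $-1$. A pole of $h$ would give $h'-vh$ a leading exponent less than $-1$. Thus $h$ has no pole there.

Above $v=\infty$, the right side of Eq. (A4) is bounded. If $h\sim cv^\mu$ with $c\ne0$, then $h'-vh\sim-cv^{\mu+1}$, so $\mu\le-1$.

Consequently $h$ has no poles and vanishes above infinity. Hence $h=0$, and Eq. (A4) gives $\sum_j b_jc_jv/v_j=1$. If every $s_j$ were nonzero, this sum would vanish above $v=0$. Some $s_j$ is therefore zero, and $v=\pm v_j$. ∎

### A.3 Invariance of the Frozen Run

Let $u_k(t)$ be the nodes of a germ network. Let $U_k(t;s)$ be their values in the frozen run with input $t$ and reference $s$. These are holomorphic germs at $(0,0)$, and $U_k(t;t)=u_k(t)$.

**Lemma A2.** *If a node $u_k$ vanishes identically, then so does $U_k$. This holds whether all $\Phi$ gates are frozen or all are recomputed.*

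*Proof.* Let $\rho$ denote restriction to $s=t$, and put $A_k=\mathbb C[U_1,\dots,U_k]$. This ring is an integral domain. We prove by induction that $\rho$ is injective on $A_k$. This is clear for $A_1=\mathbb C[t]$.

Injectivity passes from $A_{k-1}$ to $A_k$ in either of two situations.

1. *The node $u_k$ is transcendental over $\rho(A_{k-1})$.* If $\rho(\sum_j a_jU_k^j)=0$ with $a_j\in A_{k-1}$, then every $\rho(a_j)$ is zero. Hence every $a_j$ is zero.
2. *The germ $U_k$ is algebraic over the fraction field of $A_{k-1}$.* Every nonzero $W\in A_k$ then satisfies $a_0+a_1W+\dots+a_mW^m=0$ with $a_j\in A_{k-1}$ and $a_0\ne0$. If $\rho(W)=0$, then $\rho(a_0)=0$, a contradiction.

New gates fall under the first situation. Constants and arithmetic nodes fall under the second.

For an exponential gate that is not new, Lemma A1(a) gives an algebraic equation over the earlier exponential gates. Substitute $s$ for $t$ in that equation. All exponential gates are frozen, so its coefficients now lie in $A_{k-1}$, and the second situation applies.

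For a Gaussian gate that is not new, Lemma A1(b) gives $v=c$ or $v=\pm w$. Injectivity on $A_{k-1}$ gives the same relation between the arguments in the frozen run. Since $\Phi(-w)=1-\Phi(w)$, the germ $U_k$ is constant, or equals $U_j$ or $1-U_j$ for some $j<k$. This holds under either convention, so the second situation applies again. ∎

**Proof of Theorem 1.** Combine the two networks into one that computes $f-f^*$. Since $y$ is regular, its thresholds can be replaced near $y$ by constants. For any direction $e$, substituting the input $y+te$ gives a germ network with zero output.

Lemma A2 at $s=0$ shows that $F(y+te;y)=F^*(y+te;y)$ for small $t$. The difference of the frozen runs is analytic in $x$ on the open set where both are defined. Its Taylor series at $y$ vanishes in every direction, so the identity theorem gives Eq. (3). Differentiating at $x=y$ gives equality of the frozen gradients. ∎

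### A.4 Identification of Weighted Evidence

**Proof of Theorem 2(a).** The value $z(B)$ is a convex combination of the $E(x_i)$, and likewise for $z^*(B)$. Let $B\to(x,\dots,x)$ through bags on which the predictions agree. Continuity of the evidence gives $E(x)=E^*(x)$.

On the open set of bags that are regular for both models, the predictions are analytic and hence agree everywhere. Theorem 1 and Eq. (4) give $(\alpha_i-\alpha_i^*)\nabla E(x_i)=0$ on this set, which has full measure. ∎

**Proof of Theorem 2(b).** Singleton bags give $E=E^*$. Fix distinct instances $x_1,\dots,x_m$ whose evidence values $E_a=E(x_a)$ are not all equal. With $w_a=e^{C_a}$, the prediction as a function of the counts is the network

$$z(p)=\frac{\sum_a p_aw_a(p)E_a}{\sum_a p_aw_a(p)}.$$

Agreement at positive integer vectors extends to positive rational vectors by homogeneity, and then to $(0,\infty)^m$ by continuity.

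Apply Theorem 1 at a reference vector $q$ that is regular for both networks, and clear denominators. For all $p$ near $q$,

$$\sum_{a,b}p_ap_b\,w_a(q)w_b^*(q)(E_a-E_b)=0. \tag{A5}$$

The coefficient of $p_ap_b$ shows that $w_a(q)/w_a^*(q)=w_b(q)/w_b^*(q)$ whenever $E_a\ne E_b$. The graph joining such pairs is connected, so all the ratios coincide. The normalized weights therefore agree at $q$. Regular vectors are dense, and continuity extends the equality to every positive count vector. ∎

### A.5 Stability of the Frozen Gradient

**Proof of Theorem 3.** In this proof, $f$ denotes the difference of the two networks. After adding companions, it has $N=O(S)$ nodes, all uniformly bounded. The symbol $\lesssim$ hides constants that depend only on the architectures, $M$ and $Q$.

Fix an input coordinate $t$. Treat the other inputs, the weights and the threshold outputs as constant nodes.

**A polynomial vector field.** Regard all node values as coordinates $u\in\mathbb C^N$. Define polynomials $\xi_k$ by the following recursion.

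| Node $u_k$ | Polynomial $\xi_k$ |
|---|---|
| $t$ | $1$ |
| constant | $0$ |
| $u_a+u_b$ | $\xi_a+\xi_b$ |
| $u_au_b$ | $u_a\xi_b+u_b\xi_a$ |
| $1/u_a$ | $-u_k^2\xi_a$ |
| $u_a^{-1/2}$ | $-u_k^3\xi_a/2$ |
| $e^{u_a}$ | $u_k\xi_a$ |
| $\Phi(u_a)$ with companion $u_b$ | $(2\pi)^{-1/2}u_b\xi_a$ |

The vector field $\xi=\sum_k\xi_k\,\partial/\partial u_k$ has degree at most $3N$. It is nonsingular because its $t$-component is $1$. Running the same recursion with $0$ at every frozen gate gives, at the output node, a polynomial $P(u)$ equal to the frozen derivative in $t$.

Let $\mathcal V\subset\mathbb C^N$ be defined by the arithmetic relations

$$u_k=u_a+u_b,\qquad u_k=u_au_b,\qquad u_ku_a=1,\qquad u_k^2u_a=1$$

for the respective node types, together with the equation fixing the constant $-1/2$ used in the companions.

Every trajectory of $\xi$ starting in $\mathcal V$ is computed by a germ network with additional complex constants. To see this, solve the differential equations node by node. Arithmetic nodes retain their relations. An exponential node becomes $ce^{u_a}$. A Gaussian node becomes $c\Phi(u_a)+c'$, where $c$ is the constant of its companion. The frozen derivative of this germ network is still $P$.

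By (R2), there is an integer $r=N^{O(N)}$ with the following property. If $f,\xi f,\dots,\xi^rf$ vanish at a point of $\mathcal V$, then $f$ vanishes on the trajectory through it. Lemma A2 then gives $P=0$ at that point.

These polynomials and the equations of $\mathcal V$ have degree at most $1+3Nr$. By (R3), there are polynomials $G_k$ such that

$$P^K=\sum_{k=0}^r G_k\,\xi^kf\quad\text{on }\mathcal V,\qquad K\le(1+3Nr)^N=\exp(O(S^2\log S)).$$

The $G_k$ do not depend on the weights, because the weights are among the coordinates $u$.

On any interval in $t$ where the thresholds are constant, $\xi^kf=\partial_t^kf$. Boundedness of the nodes therefore gives

$$|P|^K\lesssim\max_{0\le k\le r}|\partial_t^kf|,\qquad|\partial_t^{r+1}f|\lesssim1,\qquad|P|\lesssim1. \tag{A6}$$

**From derivatives to prediction error.** Fix a segment of $Q$ parallel to the $t$-axis. All gate arguments lie in a fixed compact interval. By (R4), apart from finitely many points, the segment splits into at most $J$ open intervals on which the thresholds are constant. The number $J$ is independent of the segment and the weights.

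Suppose that the $L^2$ norm of $f$ on the segment is at most $\varepsilon\in(0,1]$, and put $\tau=\varepsilon^{1/(r+2)}$. The intervals of length at most $\tau$ contribute $O(\tau)$ to $\int P^2\,dt$.

Each point $t_0$ of a longer interval lies in a subinterval of length $\tau$. There, the degree-$r$ Taylor polynomial of $f$ at $t_0$ differs from $f$ by $O(\tau^{r+1})$. Its root mean square is therefore at most

$$\varepsilon\tau^{-1/2}+O(\tau^{r+1})\lesssim\tau^{r+1}.$$

Rescale the subinterval to $[0,1]$ and use equivalence of norms on polynomials of degree at most $r$. This gives $\tau^k|\partial_t^kf(t_0)|\lesssim\tau^{r+1}$ for $k\le r$. By Eq. (A6), $|P|\lesssim\tau^{1/K}$ at $t_0$. Hence

$$\int P^2\,dt\lesssim\tau+\tau^{2/K}\lesssim\varepsilon^{1/(K(r+2))}. \tag{A7}$$

The final bound also holds for $\varepsilon>1$ by boundedness, and for $\varepsilon=0$ by a limit. Take $\varepsilon$ equal to the norm on each segment, integrate over parallel segments and apply Jensen's inequality. Summing over coordinates proves Eq. (5) with exponent $1/(2K(r+2))$. Since $f$ is bounded, every smaller positive exponent is also valid. ∎

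### A.6 Upper Bound on the Contribution Error

**Proof of Theorem 4.** Constants may now also depend on the target and the density bounds. Norms are taken with respect to Lebesgue measure.

As in Anonymous (2026), the curvature of the logistic loss on $[-M,M]$ gives

$$\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\ge\tfrac12\sigma(M)\sigma(-M)\,\mathbb E(z-z^*)^2\gtrsim\|z-z^*\|_2^2. \tag{A8}$$

Let $\varepsilon>0$ be an upper bound on $\|z-z^*\|_2$. Since WE is bounded, it suffices to treat small $\varepsilon$.

**Evidence error.** Along each coordinate line, the evidence is continuous and piecewise analytic with uniformly bounded derivative, as in Section A.5. It is therefore uniformly Lipschitz.

Fix $x\in\mathcal X$ and a subcube of side $\tau$ containing it. For every bag drawn from that subcube, $z(B)$ is within $O(\tau)$ of $E(x)$, and $z^*(B)$ is within $O(\tau)$ of $E^*(x)$. Averaging over these bags gives

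$$|E(x)-E^*(x)|\lesssim\tau+\tau^{-nd/2}\varepsilon.$$

Choosing $\tau=\varepsilon^{2/(nd+2)}$ yields

$$\|E-E^*\|_\infty\lesssim\varepsilon^{2/(nd+2)}. \tag{A9}$$

**Weighted attention error.** The evidence networks have no exponentials, so their frozen gradients equal their true gradients almost everywhere. Put $\gamma_1=2\gamma/(nd+2)$, with $\gamma$ from Theorem 3. That theorem and Eq. (A9) give $\|\nabla E-\nabla E^*\|_2\lesssim\varepsilon^{\gamma_1}$.

Applying Theorem 3 to $z$ and $z^*$ and using Eq. (4) gives

$$\|\alpha_i\nabla E(x_i)-\alpha_i^*\nabla E^*(x_i)\|_2\lesssim\varepsilon^\gamma.$$

Since $0\le\alpha_i\le1$, the triangle inequality yields

$$\|(\alpha_i-\alpha_i^*)\nabla E^*(x_i)\|_2\lesssim\varepsilon^{\gamma_1}. \tag{A10}$$

**Small target gradients.** We claim that there is $r=S^{O(S)}$ such that

$$\operatorname{vol}\{x\in\mathcal X:|\nabla E^*(x)|\le\tau\}\lesssim\tau^{1/r},\qquad0<\tau\le1. \tag{A11}$$

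For each pattern $\pi$ of threshold outputs, let $O_\pi$ be the open set of regular interior points with that pattern. Let $E_\pi$ be the target evidence network with its thresholds fixed to $\pi$. Reciprocal and inverse-square-root nodes are bounded on $O_\pi$, so their arguments stay away from zero. Thus $E_\pi$ is analytic near the closure of $O_\pi$.

Take $x_0$ in this closure. Every neighborhood of $x_0$ meets $O_\pi$ in a set of positive measure, so Assumption 4 implies that $E_\pi$ is not locally constant at $x_0$. It is therefore nonconstant near $x_0$ along some line with unit direction $e$.

The restriction to this line is a germ network with $O(S)$ nodes. Applying (R2) to its vector field from Section A.5 shows that $\partial_eE_\pi$ vanishes along the line to order at most $r=S^{O(S)}$. By Weierstrass preparation, near $x_0$ the function $\partial_eE_\pi$ is a nonvanishing analytic function times a monic polynomial of degree at most $r$ in the coordinate along $e$.

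The set where such a polynomial has absolute value $O(\tau)$ has length $O(\tau^{1/r})$. Fubini's theorem gives the required estimate near $x_0$. Compactness and the finite number of patterns prove Eq. (A11).

**Combining the bounds.** Split the bags according to whether $|\nabla E^*(x_i)|\le\tau$. Equations (A10) and (A11) give

$$\|\alpha_i-\alpha_i^*\|_2^2\lesssim\tau^{1/r}+\tau^{-2}\varepsilon^{2\gamma_1}.$$

With $\tau=\varepsilon^{\gamma_1/2}$, the right side is $O(\varepsilon^{\gamma_1/(2r)})$. Finally,

$$|\mathrm{WE}_i-\mathrm{WE}^*_i|\le\|E-E^*\|_\infty+M|\alpha_i-\alpha_i^*|.$$

The upper bound on the density and Eqs. (A8) and (A9) now give Eq. (6) with exponent $\gamma_1/(4r)$. Since $nd\le S$, this exponent is at least $\exp(-c'S^2\log S)$ for an absolute constant $c'$. ∎
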